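\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Decentralized Stochastic Nonconvex--PL Minimax Optimization with Near-Optimal $\kappa^{7/8}\eps^{-7/4}$ Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonconvex Polyak--\L ojasiewicz minimax problems with Lipschitz Hessians, solved by a network of agents that sample gradients and Hessian--vector products. The DiMA algorithm of Cai, Alghunaim and Sayed reaches an $\eps$-stationary point in $\cO(\kappa^2\eps^{-2}/\sqrt{1-\lambda})$ communication rounds and $\cO(\kappa^3\eps^{-3})$ oracle calls, for condition number $\kappa$ and spectral gap $1-\lambda$. We show that the same assumptions allow fewer than $\eps^{-2}$ rounds. Our method, RHEA, applies a restarted heavy-ball scheme to both the Moreau envelope of the value function and the associated dual problem, and it keeps the path of its queries short.

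We prove that: i) up to lower-order terms, RHEA needs $\tO(\kappa^{7/8}\eps^{-7/4}/\sqrt{1-\lambda})$ rounds, with messages of the size of the model; ii) the same run has leading oracle cost $\cO(\kappa^{3/2}\eps^{-3})$, with no logarithmic factor; and iii) for small $\eps$, the round bound is optimal up to logarithms among zero-respecting algorithms, even those with exact oracles and unlimited local updates.
\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{obust} and adversarial learning from distributed data lead to problems of the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^{M_1}}\max_{y\in\R^{M_2}}J(x,y)\triangleq\frac1K\sum_{k=1}^KJ_k(x,y),\qquad J_k(x,y)=\E_{\xi\sim\mathcal D_k}Q_k(x,y;\xi).
\end{equation}
Each of the $K$ agents samples from its own distribution $\mathcal D_k$ and talks only to its neighbors in a graph. The cost may be nonconvex in $x$. In $y$ it obeys a Polyak--\L ojasiewicz (PL) inequality, so it need not be concave and its maximizers need not be unique.

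Every communication bound for \eqref{eq:problem} known to us grows at least as fast as $\eps^{-2}$. This includes the bound for DiMA, due to Cai, Alghunaim and Sayed \cite{dima}. Their analysis assumes Lipschitz Hessians, but uses this only to control a gradient estimator. With exact gradients on one machine, the same smoothness is known to reduce the number of iterations. We therefore ask:

\textbf{Q1:} \emph{Can a network solve \eqref{eq:problem} in $o(\eps^{-2})$ rounds while spending only $\cO(\eps^{-3})$ oracle calls, and how many rounds are necessary?}

We show that it can, and we determine the number of rounds up to logarithms for small $\eps$ and zero-respecting algorithms (Table~\ref{tab}). Three obstacles arise. The dual Hessian can be singular at every maximizer. Accelerated steps must tolerate errors that are small only in mean square. Finally, variance reduction is paid for by distance travelled, so acceleration must not lengthen the trajectory.

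\begin{table}[ht]
\centering
\caption{Leading terms for reaching $\eps$-stationarity. SC means strongly concave.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Algorithm & Dual & Lipschitz Hessian? & Communication rounds & Oracle calls\\
\midrule
DREAM \cite{dream} & SC & no & $\cO(\kappa^2\eps^{-2}/\sqrt{1-\lambda})$ & $\cO(\kappa^3\eps^{-3})$\\
FESS-GDA \cite{fess} (server) & PL & no & $\cO(\kappa\eps^{-2})$ & $\cO(\kappa^2\eps^{-4})$\\
DiMA \cite{dima} & PL & yes & $\cO(\kappa^2\eps^{-2}/\sqrt{1-\lambda})$ & $\cO(\kappa^3\eps^{-3})$\\
\midrule
RHEA (Theorem~\ref{thm:up}) & PL & yes & $\tO(\kappa^{7/8}\eps^{-7/4}/\sqrt{1-\lambda})$ & $\cO(\kappa^{3/2}\eps^{-3})$\\
Lower bound (Theorem~\ref{thm:low}) & SC & yes & $\Omega(\kappa^{7/8}\eps^{-7/4}/\sqrt{1-\lambda})$ & unlimited\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}
\textbf{Nonconvex minimax optimization.}
Smoothed descent--ascent \cite{zhang20,yang22} solves nonconvex--PL problems with $\cO(\kappa\eps^{-2})$ exact gradients. This is optimal for deterministic methods when only the gradient is Lipschitz \cite{panli}. We borrow its proximal reformulation and the shape of its potential. For strongly concave problems with exact gradients, \cite{wang} obtains $\tO(\sqrt\kappa L_2^{1/4}\eps^{-7/4})$, where $L_2$ is the Hessian Lipschitz constant of the value function. The general estimate $L_2=\cO(\kappa^3)$ of \cite{luo22} turns this into $\tO(\kappa^{5/4}\eps^{-7/4})$.

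Recent second-order methods work with an envelope instead \cite{fullhess,envelope}. In particular, \cite{fullhess} proves under strong concavity that the Moreau envelope has an $\cO(\kappa^{3/2})$-Lipschitz Hessian, and it eliminates the primal variable before accelerating the dual. We use both ideas, and Lemma~\ref{lem:reg} extends the regularity estimate to the PL case.

\textbf{Decentralized minimax optimization.}
Variance reduction gives $\cO(\eps^{-3})$ oracle calls over networks \cite{xian,dream,dgda,dima}, in each case with a round bound of order $\eps^{-2}$ or more. The oracle order $\kappa^{3/2}\eps^{-3}$ is known in centralized settings for related criteria \cite{zhanggao,spde}, and \cite{zwy} gives a matching lower bound for mean-square smooth gradient oracles. We do not claim that order as new. What is new is attaining it with the reduced number of rounds.

\textbf{Acceleration technique.}
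The $\eps^{-7/4}$ rate for minimization originates in \cite{agarwal,carmon18}. Our basic routine is a variant of the restarted methods in \cite{lilin,marumo}. Undamped momentum with averaged iterates comes from \cite{marumo}. Our estimator follows SPIDER \cite{spider} and its Hessian--vector versions \cite{hapg,arjevani20}, with the random intermediate point of \cite{hapg}.

\textbf{Communication lower bounds.}
Theorem~\ref{thm:low} combines the gated chain of \cite{carmon20}, the block-chain idea behind Zhou's $\eps^{-7/4}$ bound for minimization \cite{zhou}, the dual chains of \cite{li21}, the quadratic lift of \cite{zwy,fullhess}, and the splitting of a chain between distant agents \cite{arjshamir,scaman}.

\subsection{Contributions}
\begin{itemize}
\item We design \textbf{RHEA} (\textbf{R}estarted \textbf{H}eavy-ball \textbf{E}nvelope \textbf{A}lgorithm). Under the assumptions and stationarity metric of \cite{dima}, it lowers the leading communication term by a factor $\kappa^{9/8}\eps^{-1/4}$, up to logarithms, and the leading oracle term by a factor $\kappa^{3/2}$.
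\item We prove a communication lower bound that matches the leading term in $\eps$, $\kappa$, the spectral gap, the initial gap and both smoothness constants.
\item Our descent inequality holds for gradient errors of any size. It needs no union bound over the main iterations, so the leading oracle term has no logarithm.
\end{itemize}

\textbf{Notation.}
We write $z=\col\{x,y\}$ and split gradients as $g=\col\{g^x,g^y\}$. Norms are Euclidean or spectral, and $\clip_c$ is the projection onto the centered ball of radius $c$.

\section{Technical Preliminaries}
The following conditions, with Assumption~\ref{as:mix} below, are those of \cite{dima}.

\begin{assumption}[\textbf{Smooth function}]\label{as:smooth}
Every $J_k$ has an $L_f$-Lipschitz gradient and an $L_h$-Lipschitz Hessian, with $L_h>0$.
\end{assumption}
\begin{assumption}[\textbf{Bounded variance}]
Samples are independent. The quantities $\nabla Q_k(z;\xi)$ and $\nabla^2Q_k(z;\xi)$ are unbiased for $\nabla J_k(z)$ and $\nabla^2J_k(z)$, with mean squared errors at most $\sigma^2$ and $\sigma_h^2$.
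\end{assumption}
\begin{assumption}[\textbf{Cost function}]\label{as:pl}
The set $Y^o(x)$ of maximizers of $J(x,\cdot)$ is never empty, and $P(x)=\max_yJ(x,y)$ has infimum $P^\star>-\infty$. For some $\nu\in(0,L_f]$ and all $(x,y)$, $\|\nabla_yJ(x,y)\|^2\ge2\nu[P(x)-J(x,y)]$.
\end{assumption}

An oracle call returns one sampled gradient or one sampled Hessian--vector product (HVP). Set $\kappa=L_f/\nu$ and $\vs^2=\sigma_h^2+L_f^2$. The agents share a starting point $z_0$. They know the constants above and positive bounds
\[
\Delta\ge[P(x_0)-P^\star]+[P(x_0)-J(z_0)],\qquad H_0^2\ge\frac1K\sum_k\|\nabla J_k(z_0)-\nabla J(z_0)\|^2.
\]

\begin{definition}[\textbf{Stationarity metric} \cite{dima}]
Let $\cM(z)=\|\nabla P(x)\|+2L_f\dist(y,Y^o(x))$. A random point is $\eps$-stationary if $\E\cM(z)\le\eps$.
\end{definition}

\begin{lemma}[\textbf{Danskin-type lemma} \cite{nouiehed,karimi}]\label{lem:danskin}
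Under Assumptions~\ref{as:smooth} and~\ref{as:pl}, $P$ is $2\kappa L_f$-smooth, $\nabla P(x)=\nabla_xJ(x,y^o)$ for all $y^o\in Y^o(x)$, and $P(x)-J(x,y)\ge\frac\nu2\dist(y,Y^o(x))^2$.
\end{lemma}

The lemma gives $\|\nabla P(x)-\nabla_xJ(z)\|\le L_f\dist(y,Y^o(x))\le\kappa\|\nabla_yJ(z)\|$. It also gives $\|\nabla P(x_0)\|^2\le4\kappa L_f\Delta$ and $\dist(y_0,Y^o(x_0))^2\le2\Delta/\nu$. With $\cC(g)\triangleq\|g^x\|+3\kappa\|g^y\|$, we obtain
\begin{equation}\label{eq:cert}
\|\nabla_xJ(z)\|+\|\nabla_yJ(z)\|\le\cM(z)\le\cC(\nabla J(z)),\qquad\cM(z_0)\le\Gamma\triangleq5\sqrt{\kappa L_f\Delta}.
\end{equation}
Thus $\cM$ controls both optimization stationarity and game stationarity.

\section{Algorithm Development}
We describe how the network estimates one gradient, then the momentum routine, and then the full method.

\subsection{Local corrections and shared queries}
A \emph{query} at a common point $z$ gives all agents the same estimate $g$ of $\nabla J(z)$. Queries are grouped into \emph{blocks}. A block has a target accuracy $\bar\delta$, a bound $\bar q$ on its number of queries, and a bound $\Lambda$ on the length of the polygon through its query points. All query points lie within a distance $Z$ of $z_0$. The appendices give deterministic values for $\bar q$, $\Lambda$ and $Z$.

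$\bullet$ \textbf{Local stage.}
At the first point of a block, agent $k$ sets $m_k$ to the mean of $\max\{1,\lceil32\sigma^2/(K\bar\delta^2)\rceil\}$ sampled gradients. When the query point changes from $z$ to $z'\ne z$, it adds to $m_k$ the mean of $\lceil32\vs^2\Lambda\|z'-z\|/(K\bar\delta^2)\rceil$ independent copies of
\begin{equation}\label{eq:hvp}
\nabla^2Q_k\big(z+t(z'-z);\xi\big)(z'-z),\qquad t\sim\mathrm{Uniform}[0,1].
\end{equation}

$\bullet$ \textbf{Global stage.}
The agents apply $r_{\rm mix}$ rounds of FastMix \cite{ye} to copies of the $m_k$, with $r_{\rm mix}$ as in Lemma~\ref{lem:query}. For $r_{\rm mix}$ more rounds, each agent keeps the lexicographically smallest vector in its neighborhood, including its own. All agents then hold the same vector $g$. They therefore make identical decisions in everything that follows.

\subsection{Momentum with a speed restart}
Algorithm~\ref{alg:epoch} runs undamped momentum until the velocity exceeds a threshold. A large velocity certifies descent, and a persistently small velocity certifies a small average gradient. We choose its length through
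\begin{equation}\label{eq:n}
\mathsf n(\gamma,\eta,c)=\max\Big\{1,\Big\lfloor\min\big\{c,\ (L_f^2/(3\gamma\eta))^{1/4}\big\}\Big\rfloor\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Epoch$(f,u_0,\eta,n)$}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE Set $L=2L_f$, $s=n\eta/L$, $v_0=0$.
\FOR{$j=0,\dots,n-1$}
\STATE Obtain an estimate $g_j$ of $\nabla f(u_j)$ and set $v_{j+1}=v_j-g_j/L$.
\STATE If $\|v_{j+1}\|>s$, return $u_j-\clip_s(g_j/L)$ with label \emph{descent}. Otherwise set $u_{j+1}=u_j+v_{j+1}$.
\ENDFOR
\STATE Return $\frac1n\sum_{j=0}^{n-1}u_j$ with label \emph{flat}.
\end{algorithmic}
\end{algorithm}

\subsection{Restarted Heavy-ball Envelope Algorithm}
For a center $w\in\R^{M_1}$, define
\begin{equation}\label{eq:env}
\Psi(w,y)=\min_x\{J(x,y)+L_f\|x-w\|^2\},\qquad\varphi(w)=\min_x\{P(x)+L_f\|x-w\|^2\}.
\end{equation}
RHEA maintains a state $(w,x,y)$, a radius $a$ and a nominal error level $\delta$. After a query at $(x,y)$ we write $\tilde x=w-g^x/(2L_f)$. There are three subroutines.

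$\bullet$ \textbf{Move$(w',y')$} lets $x$ track the minimizer in $\Psi$. Increase $a$ by $2\|w'-w\|+\|y'-y\|$ and set $(w,y)\leftarrow(w',y')$. Then, while $a>3\delta/L_f$, query at $(x,y)$ and update
\[
x\leftarrow x+\clip_{2a}(\tilde x-x),\qquad a\leftarrow3a/4.
\]

$\bullet$ \textbf{Ascend$(\eta)$} improves $y$. Let $n_\eta=\mathsf n(2L_h,\eta,\sqrt\kappa)$. Run Epoch$(-\Psi(w,\cdot),y,\eta,n_\eta)$ up to $\lceil512\kappa/n_\eta^2\rceil$ times, each time using Move to bring $y$ to the returned point. The estimate at $u_j$ is $-g^y$, from a query at $(x,y)$ made after Move$(w,u_j)$. Ascend stops and \emph{succeeds} at the first label \emph{flat}. If there is none, it \emph{fails}.

$\bullet$ \textbf{Refine$(w,\tau)$} solves the problem with center $w$ from scratch. Reset $(x,y)$ to $z_0$. Let $i\ge0$ be the least integer with $2^i\tau/\kappa\ge\Gamma+2L_f\|w-x_0\|$. For $\eta=2^i\tau/\kappa,2^{i-1}\tau/\kappa,\dots,\tau/\kappa$, set $\delta=\eta/96$ and $a=\eta/L_f$, open a block with $\bar\delta=\delta/\sqrt{32(i+1)}$, and call Ascend$(\eta)$. Failures are ignored.

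For a tolerance $\tau\le\sqrt{L_f\Delta}$, define
\begin{equation}\label{eq:par}
\begin{gathered}
N=\mathsf n\Big(12\kappa^{3/2}L_h,\tau,\frac{\sqrt{L_f\Delta}}\tau\Big),\quad S=\frac{N\tau}{2L_f},\quad U=2L_fS^2,\quad T=\Big\lceil\frac{2^{17}\Delta}U\Big\rceil,\\
\eta_*=\frac\tau{128\sqrt\kappa},\quad\eta_0=\frac{2^{\lceil\log_2N\rceil}\tau}{\sqrt\kappa},\quad\Lambda_1=\frac{2^{17}\sqrt\kappa\,U}\tau,\quad p=\min\Big\{T,\ 1+\Big\lfloor\frac\sigma{\vs\Lambda_1}\Big\rfloor\Big\}.
\end{gathered}
\end{equation}
A \emph{phase} uses $\delta=\eta_*/96$ and has three steps.
\begin{enumerate}
\item \textbf{Primal step.} Query at $(x,y)$. If $\|\tilde x-x\|>S$, set $x\leftarrow x+\clip_S(\tilde x-x)$ and end the phase. Otherwise set $a=2S$.
\item \textbf{Dual step.} Call Ascend$(\eta_0)$. If it fails, keep the state it reached and end the phase.
\item \textbf{Envelope step.} Run Epoch$(\varphi,w,\tau,N)$. To estimate $\nabla\varphi(u_j)$, call Move$(u_j,y)$, then Ascend$(\eta)$ for $\eta=\eta_0,\eta_0/2,\dots,\eta_*$, then query at $(x,y)$ and use $g^x$.
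\begin{itemize}
\item If one of these calls fails, stop and restore the state held at the start of the phase.
\item If the label is \emph{flat}, \emph{propose} the returned point and restore that same state.
\item If the label is \emph{descent}, with returned point $w^+$, call Move$(w^+,y)$.
\end{itemize}
\end{enumerate}

\begin{algorithm}[ht]
\caption{RHEA$(\eps)$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$j=0,1,\dots$ as long as $4^j<20\Gamma/\eps$}
\STATE Set $\tau=2^j\eps/40$ and $\bar w=x_0$.
\IF{$\tau^2\le L_f\Delta$}
\STATE Call Refine$(x_0,\tau)$. Run $T$ phases, opening a block with $\bar\delta=\delta/32$ and $\Lambda=p\Lambda_1$ every $p$ phases.
\STATE One agent draws a uniform phase index and floods it. If that phase proposed a point, let $\bar w$ be this point.
\ENDIF
\STATE Call Refine$(\bar w,\tau)$. Query at $(x,y)$ in a new block with $\bar\delta=\tau/(16\kappa)$.
\STATE If $\cC(g)\le18\tau$, return $(x,y)$.
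\ENDFOR
\STATE Return $z_0$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\begin{assumption}[\textbf{Mixing matrix}]\label{as:mix}
The matrix $A$ is supported on the graph and is symmetric, primitive, positive semidefinite and doubly stochastic. We write $\lambda=\|A-\mathbf1\mathbf1^\top/K\|<1$.
\end{assumption}

Let $CC$ count rounds in which each agent sends one vector of $\R^{M_1+M_2}$ to its neighbors. Let $OC$ count the oracle calls of all agents. In Theorem~\ref{thm:up} and the appendices, $\cO$ hides absolute constants, and $\tO$ also hides powers of $\log(K+\kappa+L_f\Delta/\eps^2+H_0/\eps)$.

\begin{theorem}[\textbf{Convergence guarantee}]\label{thm:up}
Let Assumptions~\ref{as:smooth}--\ref{as:mix} hold, let $\eps>0$, and put
\[
R_\eps=\frac{\kappa^{7/8}\Delta L_f^{1/2}L_h^{1/4}}{\eps^{7/4}}+\frac{\sqrt{\kappa L_f\Delta}}\eps+\kappa.
\]
All agents running RHEA return the same point $z$, and
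\[
\E\big[\|\nabla P(x)\|+2L_f\dist(y,Y^o(x))\big]\le\eps.
\]
On every run, $CC=\tO(R_\eps/\sqrt{1-\lambda})$ and
\[
OC=\cO\Big(\frac{\kappa^{3/2}\Delta\sigma\vs}{\eps^3}+\frac{\kappa^{5/4}\Delta\vs^2}{L_h^{1/2}\eps^{5/2}}+\frac{\kappa^2\Delta\vs^2}{L_f\eps^2}\Big)+\tO\Big(\frac{\kappa^2\sigma^2}{\eps^2}+\frac{\kappa^2\vs^2}{L_f^2}+KR_\eps\Big).
\]
\end{theorem}
Appendix~\ref{app:up} contains the proof. Treating the problem constants as fixed, as \cite{dima} does, gives a simpler form.

\begin{corollary}[\textbf{Complexity}]\label{cor}
For fixed $L_f,L_h,\sigma,\sigma_h,\Delta,H_0$ and $\eps\le1$,
\[
CC=\tO\Big(\frac{\kappa^{7/8}\eps^{-7/4}+\kappa}{\sqrt{1-\lambda}}\Big),\qquad OC=\cO(\kappa^{3/2}\eps^{-3})+\tO\big(\kappa^2\eps^{-2}+K\kappa^{7/8}\eps^{-7/4}+K\kappa\big).
\]
\end{corollary}

For the converse, take $z_0=0$ and give each agent a set of \emph{known} coordinates, initially empty. An algorithm is \emph{zero-respecting} if each agent's oracle points and HVP directions are supported on its known set, and the output is supported on the union of these sets. An oracle answer adds its support to the caller's set. A round adds the sets of the caller's neighbors. Oracle calls between rounds are unlimited. Both DiMA and RHEA belong to this class.

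\begin{theorem}[\textbf{Communication lower bound}]\label{thm:low}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, let $K$ be a positive multiple of $3$, and let
\[
\eps\le c\min\big\{L_f^2/(\kappa^{3/2}L_h),\ \kappa^{1/2}L_h^{1/3}\Delta^{2/3}\big\}.
\]
Then there is an instance on the path with $K$ nodes that satisfies Assumptions~\ref{as:smooth}--\ref{as:mix}, has $\sigma=\sigma_h=0$ and initial gap at most $\Delta$, and is $\nu$-strongly concave in $y$. On it, every zero-respecting algorithm that uses fewer than
\[
\frac{c\,\kappa^{7/8}\Delta L_f^{1/2}L_h^{1/4}}{\eps^{7/4}\sqrt{1-\lambda}}
\]
rounds outputs a point with $\|\nabla P(x)\|>\eps$.
\end{theorem}
Appendix~\ref{app:low} contains the proof. In this range of $\eps$ the second term of $R_\eps$ is dominated by the first. The two theorems therefore agree up to logarithms and the additive term $\kappa$.

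\textbf{Comparison with DiMA.}
The bounds of \cite{dima} in Table~\ref{tab} require $K\eps\le\kappa$. In that regime every term of Corollary~\ref{cor} is of lower order than the corresponding DiMA bound. For example, $K\kappa^{7/8}\eps^{-7/4}\le\kappa^{15/8}\eps^{-11/4}$. For fixed $\kappa$, RHEA keeps $OC=\cO(\eps^{-3})$ for $K$ up to $\eps^{-5/4}$, ignoring logarithms, compared with $\eps^{-1}$ for DiMA.

\textbf{Other oracles.}
The proof uses only two facts about \eqref{eq:hvp}: its mean is $\nabla J_k(z')-\nabla J_k(z)$, and its second moment is at most $\vs^2\|z'-z\|^2$. If sampled gradients are mean-square $\vs$-Lipschitz, same-sample gradient differences give Theorem~\ref{thm:up} without HVPs.

\textbf{Limitations.}
Unlike DiMA, RHEA has nested loops and large-batch refreshes, and it needs bounds on $L_h$, $\Delta$, $H_0$ and the noise. Its numerical constants are large, and we make no empirical claim.

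\subsection{Proof sketch}
Let $x^o(w,y)$ be the minimizer that defines $\Psi$. We use the potential
\begin{equation}\label{eq:pot}
V=128\,[\varphi(w)-P^\star]+\underbrace{\varphi(w)-\Psi(w,y)}_{\text{dual gap}}+\underbrace{L_f\|x-x^o(w,y)\|^2}_{\text{tracking error}}.
\end{equation}
Each step of a phase is designed to reduce one of these terms. By Lemma~\ref{lem:phase}, a phase either proposes a nearly stationary point or lowers $V$ by $U/32$, up to a term quadratic in its largest query error. Mean-square accuracy thus suffices for most phases to propose good points.

The second-order Taylor constant of $\varphi$ is $\cO(\kappa^{3/2}L_h)$, so about $\kappa^{3/8}\eps^{-7/4}$ envelope gradients are needed. For small $\eps$, each costs $\tO(\sqrt\kappa)$ queries, which gives the exponent $7/8$. The inner movements shrink geometrically, so the phases travel only $\cO(\sqrt\kappa\Delta/\eps)$ in total. Maintaining accuracy $\eps/\sqrt\kappa$ along such a path costs $\cO(\kappa^{3/2}\eps^{-3})$ samples.

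\section{Conclusion}
Under the assumptions used for DiMA, the communication cost of problem \eqref{eq:problem} at high accuracy is $\kappa^{7/8}\eps^{-7/4}/\sqrt{1-\lambda}$, up to logarithms, for zero-respecting algorithms. It is attainable with leading oracle cost $\cO(\kappa^{3/2}\eps^{-3})$. We leave open the removal of the logarithms, a single-loop method, and a matching lower bound for $\eps>L_f^2/(\kappa^{3/2}L_h)$.

\appendices
\section{Notation}
Both objectives in \eqref{eq:env} are $L_f$-strongly convex in $x$. Their minimizers are $x^o(w,y)$ and $\hat x(w)$. We write
\[
G(w,y)=\varphi(w)-\Psi(w,y),\qquad d=\|x-x^o(w,y)\|.
\]
For a given part of a run, $E$ bounds the errors $\|g-\nabla J(z)\|$ of all its queries, and $\bar E=3(\delta+E)$. The \emph{tracking condition} is
\begin{equation}\label{eq:track}
d\le a+2E/L_f.
\end{equation}
A $2L_f$-smooth function $f$ is \emph{$\gamma$-regular} if for each $u$ there is a symmetric matrix $H_u$ with
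\[
\|\nabla f(u+h)-\nabla f(u)-H_uh\|\le\gamma\|h\|^2\quad\text{for all }h.
\]
Letting $h\to0$ shows that $\|H_u\|\le2L_f$.

\section{Basic Lemmas}
We use the following fact from \cite{ye}, restated in \cite{dima}. Under Assumption~\ref{as:mix}, $r$ rounds of FastMix apply a polynomial $\pi_r(A)$ of degree at most $r$, with $\pi_r(1)=1$ and
\begin{equation}\label{eq:mix}
\|\pi_r(A)-\mathbf1\mathbf1^\top/K\|\le\sqrt{14}\,\big(1-(1-1/\sqrt2)\sqrt{1-\lambda}\big)^r.
\end{equation}

\begin{lemma}[\textbf{Shared queries}]\label{lem:query}
Let $\bar H=H_0+2L_fZ$ and $\zeta=[4K\sqrt{\bar q}(1+\bar H/\bar\delta)]^{-1}$. Choose $r_{\rm mix}=\cO(\log(1/\zeta)/\sqrt{1-\lambda})$ so that the bound \eqref{eq:mix} is at most $\zeta$. Then all agents obtain the same answers. Conditionally on the history before a block, its largest error satisfies $\E E^2\le\bar\delta^2$. The block uses at most $32(\sigma^2+\vs^2\Lambda^2)/\bar\delta^2+K\bar q$ oracle calls.
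\end{lemma}
\begin{proof}
Since $\zeta<1/K$, every entry of $\pi_{r_{\rm mix}}(A)$ is positive. The graph thus has diameter at most $r_{\rm mix}$, and the agents agree. The oracle count follows by adding the batch sizes.

The vector \eqref{eq:hvp} has mean $\nabla J_k(z')-\nabla J_k(z)$ and second moment at most $\vs^2\|z'-z\|^2$. Each query point is fixed before its samples are drawn. Hence, with $\bar m=\frac1K\sum_km_k$, the error $\bar m-\nabla J(z)$ is a martingale along the block. By independence across agents, its second moment is at most
\[
\frac{\bar\delta^2}{32}+\frac{\bar\delta^2}{32\Lambda}\,\E\sum\|z'-z\|\le\frac{\bar\delta^2}{16}.
\]
Doob's inequality gives $\E\max\|\bar m-\nabla J(z)\|^2\le\bar\delta^2/4$. The same computation for one agent gives $\E\|m_k-\nabla J_k(z)\|^2\le K\bar\delta^2/16$.

The answer $g$ is one agent's FastMix output, so $\|g-\bar m\|^2\le\zeta^2\sum_k\|m_k-\nabla J(z)\|^2$. Smoothness gives $\sum_k\|\nabla J_k(z)-\nabla J(z)\|^2\le K\bar H^2$. Summing over queries,
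\[
\E\max\|g-\bar m\|^2\le\bar q\zeta^2\big(K^2\bar\delta^2/8+2K\bar H^2\big)\le\bar\delta^2/8.
\]
Therefore $\E E^2\le2\cdot\bar\delta^2/4+2\cdot\bar\delta^2/8\le\bar\delta^2$.
\end{proof}

The next facts are standard in the analysis of smoothed methods \cite{zhang20,yang22}.

\begin{lemma}[\textbf{Envelope and dual gap}]\label{lem:env}
\leavevmode
\begin{enumerate}
\item[(i)] $\|x^o(w',y')-x^o(w,y)\|\le2\|w'-w\|+\|y'-y\|$ and $\nabla\Psi(w,y)=\nabla J(x^o(w,y),y)$. Both $\Psi(\cdot,y)$ and $\Psi(w,\cdot)$ are $2L_f$-smooth.
\item[(ii)] $0\le G\le\|\nabla_y\Psi\|^2/(2\nu)$. For every $(w,y)$ there is $y'$ with $G(w,y')=0$ and $\|y'-y\|\le\sqrt{2G(w,y)/\nu}$.
\item[(iii)] $\varphi$ is $2L_f$-smooth, $\nabla\varphi(w)=2L_f(w-\hat x(w))$, and $\|\nabla\varphi-\nabla_w\Psi\|\le2\sqrt\kappa\|\nabla_y\Psi\|$. Moreover, $\sqrt G$ is $\sqrt{2L_f}$-Lipschitz in $w$, and $x^o=\hat x$ wherever $G=0$.
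\end{enumerate}
\end{lemma}
\begin{proof}
(i) The optimality condition $x^o=w-\nabla_xJ(x^o,y)/(2L_f)$ and smoothness of $J$ give the Lipschitz bound. Danskin's theorem gives $\nabla_y\Psi=\nabla_yJ(x^o,y)$ and $\nabla_w\Psi=2L_f(w-x^o)=\nabla_xJ(x^o,y)$. The smoothness claims follow.

(ii) Since $J\le P$, we have $G\ge0$. Using $x^o$ in the definition of $\varphi$ gives
\[
G\le P(x^o)-J(x^o,y)\le\|\nabla_y\Psi\|^2/(2\nu).
\]
Along the flow $\dot y=\nabla_y\Psi$, the gap therefore decays exponentially, and $\frac{\rm d}{{\rm d}t}\sqrt G\le-\sqrt{\nu/2}\,\|\dot y\|$ while $G>0$. The flow has length at most $\sqrt{2G/\nu}$, and its limit is $y'$.

(iii) The function $\varphi-L_f\|\cdot\|^2$ is an infimum of affine functions, hence concave. By (i) and (ii), $\varphi+L_f\|\cdot\|^2=\max_y\Psi(\cdot,y)+L_f\|\cdot\|^2$ is convex. Together these make $\varphi$ $2L_f$-smooth. Strong convexity gives
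\[
\Psi(w,y)+\tfrac{L_f}2\|\hat x-x^o\|^2\le J(\hat x,y)+L_f\|\hat x-w\|^2\le\varphi(w),
\]
so $\|\hat x-x^o\|^2\le2G/L_f$. If $G(w,y')=0$, then $w$ minimizes $G(\cdot,y')$, whence $\nabla\varphi(w)=\nabla_w\Psi(w,y')=2L_f(w-\hat x)$. For general $y$ we get $\|\nabla_wG\|=2L_f\|\hat x-x^o\|\le\sqrt{8L_fG}$. This and (ii) prove the remaining claims.
\end{proof}

\begin{lemma}[\textbf{Regularity under the PL condition}]\label{lem:reg}
The function $-\Psi(w,\cdot)$ is $2L_h$-regular, and $\varphi$ is $12\kappa^{3/2}L_h$-regular.
\end{lemma}
\begin{proof}
At a base point $z$, let $H=\nabla^2J(z)+\operatorname{diag}(2L_fI,0)$. Then $H_{xx}\succeq L_fI$ and $\|H_{yx}\|\le L_f$.

\emph{The dual function.} Let $z=\col\{x^o(w,y),y\}$, and define $z'$ likewise for $y+h$. Then $\|z'-z\|^2\le2\|h\|^2$. Taylor's theorem and the optimality conditions give
\[
H(z'-z)=\col\{0,\ \nabla_y\Psi(w,y+h)-\nabla_y\Psi(w,y)\}+\rho,\qquad\|\rho\|\le L_h\|h\|^2.
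\]
Eliminate the first block. The gradient difference equals $(H_{yy}-H_{yx}H_{xx}^{-1}H_{xy})h+H_{yx}H_{xx}^{-1}\rho^x-\rho^y$, and the last two terms have total norm at most $2L_h\|h\|^2$.

\emph{The envelope.} Choose $y$ with $G(w,y)=0$, and put $z=\col\{\hat x(w),y\}$. Lemma~\ref{lem:env} gives $G(w+h,y)\le2L_f\|h\|^2$. Hence there is $y'$ with $G(w+h,y')=0$ and $\|y'-y\|\le2\sqrt\kappa\|h\|$. Put $z'=\col\{\hat x(w+h),y'\}$. Since $\hat x=w-\nabla\varphi/(2L_f)$ is $2$-Lipschitz, $\|z'-z\|^2\le8\kappa\|h\|^2$.

Define $Bh=\col\{2L_fh,0\}$. We have $\nabla J(z)+B(\hat x(w)-w)=0$, and the analogous identity at $z'$. Subtracting them yields
\begin{equation}\label{eq:lin}
H(z'-z)=Bh+\rho,\qquad\|\rho\|\le4\kappa L_h\|h\|^2.
\end{equation}
The matrix $H$ may be singular. Fix a unit vector $u$, take $h=tu$ in \eqref{eq:lin}, divide by $t$, and let $t\downarrow0$ along a subsequence. This produces a solution of $Hq=Bu$ with $\|q\|\le\sqrt{8\kappa}$. The minimum-norm solution $q_u=H^\dagger Bu$ obeys the same bound. For arbitrary $h$, symmetry of $H$ and \eqref{eq:lin} give
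\[
\langle u,B^\top(z'-z)\rangle=\langle q_u,H(z'-z)\rangle=\langle u,B^\top H^\dagger Bh\rangle+\langle q_u,\rho\rangle.
\]
Finally, $\nabla\varphi(w+h)-\nabla\varphi(w)=2L_fh-B^\top(z'-z)$. This differs from $(2L_fI-B^\top H^\dagger B)h$ by at most $\sqrt{8\kappa}\|\rho\|\le12\kappa^{3/2}L_h\|h\|^2$.
\end{proof}

\begin{lemma}[\textbf{One epoch}]\label{lem:epoch}
Let $f$ be $\gamma$-regular, $n=\mathsf n(\gamma,\eta,c)$ and $r=ns=n^2\eta/(2L_f)$. Suppose the estimates used by Algorithm~\ref{alg:epoch} have errors at most $D$. The returned point $u^+$ satisfies
\[
\text{flat: }\ \|\nabla f(u^+)\|\le2\eta+D,\qquad\text{descent: }\ f(u^+)\le f(u_0)-r(\eta/8-D).
\]
Whatever the errors, $\|u^+-u_0\|\le r$, and the polygon through the evaluated points and $u^+$ has length at most $2r$. Each edge has length at most $s$, except the last edge of a flat run, which has length at most $r$.
\end{lemma}
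\begin{proof}
The length bounds follow from the stopping rule and the clipping. If $n=1$, the label is flat exactly when $\|g_0\|\le\eta$. Otherwise smoothness gives $f(u^+)-f(u_0)\le-s(\eta-D)+Ls^2/2=-r(\eta/2-D)$.

Let $n\ge2$, so that \eqref{eq:n} gives $\gamma r^2\le\eta/12$. Define
\[
\hat f(u)=\langle\nabla f(u_0),u-u_0\rangle+\tfrac12\langle u-u_0,H_{u_0}(u-u_0)\rangle.
\]
Then $\|g_j-\nabla\hat f(u_j)\|\le D'\triangleq D+\gamma r^2$. In a flat run, $\|\frac1n\sum_jg_j\|=L\|v_n\|/n\le\eta$. Since $\nabla\hat f$ is affine, $\|\nabla f(u^+)\|\le\eta+D+2\gamma r^2\le2\eta+D$.

Now suppose the run exits at index $k$. The trapezoid rule is exact for $\hat f$, and $g_j+g_{j+1}=L(v_j-v_{j+2})$. Telescoping gives
\[
\hat f(u_k)=\frac12\sum_{j<k}\langle\nabla\hat f(u_j)+\nabla\hat f(u_{j+1}),v_{j+1}\rangle\le-\frac L2\langle v_k,v_{k+1}\rangle+D'ks.
\]
Write $v=v_k$, $b=g_k/L$ and $u^+=u_k-tb$ with $t=\min\{1,s/\|b\|\}$. Note that $\|v\|\le s<\|v-b\|$. Adding the last step gives $\hat f(u^+)\le-L\Xi+D'r$, where
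\[
\Xi=\tfrac12\|v\|^2-\tfrac12\langle v,b\rangle+(t-t^2/2)\|b\|^2.
\]
If $\|b\|\le s$, then $\Xi=\frac14(\|v\|^2+\|b\|^2+\|v-b\|^2)\ge s^2/4$. If $\|b\|>s$, then
\[
\Xi\ge\tfrac12\|v\|^2+\|b\|(s-\|v\|/2)-s^2/2\ge\tfrac12(\|v\|^2-s\|v\|+s^2)\ge3s^2/8.
\]
We have $Ls^2=\eta r$ and $f(u^+)-f(u_0)\le\hat f(u^+)+\gamma r^3/3$. The decrease is thus at least $r(\eta/4-D-4\gamma r^2/3)\ge r(\eta/8-D)$.
\end{proof}

\begin{lemma}[\textbf{Primal tracking}]\label{lem:track}
Move preserves \eqref{eq:track}. If \eqref{eq:track} holds, then after Move we have $L_fd\le\bar E$, and a query at $(x,y)$ satisfies $\|g-\nabla\Psi(w,y)\|\le\bar E$. Whatever the errors, a sequence of Move calls displaces $x$ along a path of length at most $8$ times the sum of the initial $a$ and all its increases.
\end{lemma}
\begin{proof}
The optimality condition for $x^o$ gives
\begin{equation}\label{eq:contr}
\|\tilde x-x^o\|\le d/2+E/(2L_f).
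\end{equation}
Let $d^+$ be the distance after a step $x\leftarrow x+\clip_c(\tilde x-x)=(1-t)x+t\tilde x$. We claim that
\begin{equation}\label{eq:clip}
d^+\le2E/L_f\ \text{ if }d\le2E/L_f,\qquad d^+\le\max\{3d/4,\ d-c/8\}\ \text{ otherwise}.
\end{equation}
The first case follows from \eqref{eq:contr} and convexity. In the second, $\|\tilde x-x^o\|\le3d/4$ and $\|\tilde x-x\|\le2d$. Hence $d^+\le d-td/4$ with $t\ge\min\{1,c/(2d)\}$.

With $c=2a$, \eqref{eq:track} and \eqref{eq:clip} imply $d^+\le3a/4+2E/L_f$. The initial increase of $a$ covers the change in $x^o$, by Lemma~\ref{lem:env}(i). On exit, $L_fd\le3\delta+2E$, and the query error relative to $\nabla\Psi$ is at most $E+L_fd\le\bar E$. Each step moves $x$ by at most $2a$ and lowers $a$ by $a/4$, which proves the length bound.
\end{proof}

\begin{lemma}[\textbf{Dual ascent}]\label{lem:asc}
Ascend$(\eta)$ always makes $\cO(\kappa/n_\eta)$ calls to Move and at most as many other queries. Each call changes $y$ by at most $\eta/(2\nu)$, and the total length is at most $514\eta/\nu$. If \eqref{eq:track} holds initially, then:
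\begin{enumerate}
\item[(i)] on success, $\|\nabla_y\Psi\|\le2\eta+\bar E$;
\item[(ii)] on failure, $G$ has changed by at most $-(32\eta-257\bar E)\eta/\nu$;
\item[(iii)] if $E\le\delta\le\eta/96$ and initially $G\le12\eta^2/\nu$, the call succeeds and ends with $G\le3\eta^2/\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
The epoch radius satisfies $r\le\eta/(2\nu)$. The maximal number of epochs times $r$ lies in $[256\eta/\nu,257\eta/\nu]$. Lemmas~\ref{lem:reg}--\ref{lem:track} now give the counts, (i) and (ii). In (iii) we have $\bar E\le\eta/16$. Failure would lower $G$ by more than $15\eta^2/\nu$, which is impossible. By (i) and Lemma~\ref{lem:env}(ii), the final gap is at most $(33/16)^2\eta^2/(2\nu)\le3\eta^2/\nu$.
\end{proof}

The final gap bound in (iii) is exactly the initial gap bound needed at tolerance $\eta/2$.

\begin{lemma}[\textbf{Refinement}]\label{lem:ref}
Conditionally on the past, with probability at least $31/32$, Refine$(w,\tau)$ ends with
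\[
G+L_fd^2\le4\tau^2/L_f,\qquad\cC(\nabla J(x,y))\le\|\nabla\varphi(w)\|+14\tau.
\]
Whatever the errors, its block at tolerance $\eta$ admits $\Lambda=5000\eta/\nu$ and $\bar q=\cO(\kappa\log2\kappa)$.
\end{lemma}
\begin{proof}
In a block, $y$ travels at most $514\eta/\nu$ and $x$ at most $8\cdot515\eta/\nu$. Each Move has $a\le2\eta/\nu$, so it takes $\cO(\log2\kappa)$ steps. This gives $\Lambda$ and $\bar q$.

By Lemma~\ref{lem:query} and Markov's inequality, all $i+1$ blocks have $E\le\delta$ with probability at least $31/32$. Assume this event. At the first tolerance, strong convexity and \eqref{eq:cert} give $L_fd\le\Gamma+2L_f\|w-x_0\|\le\eta$, so \eqref{eq:track} holds. They also give
\[
G(x_0,y_0)\le P(x_0)-J(z_0)+\Gamma^2/(2L_f)\le\Gamma^2/L_f.
\]
Lemma~\ref{lem:env}(iii) then yields $G(w,y_0)\le\eta^2/L_f\le\eta^2/\nu$.

Lemma~\ref{lem:asc}(iii) applies inductively. Indeed, each block ends with $L_fd\le\eta/16$, which restores \eqref{eq:track} for the next one. At $\eta=\tau/\kappa$ we have $G\le3\eta^2/\nu$, $L_fd\le\eta/16$ and $\|\nabla_y\Psi\|\le33\eta/16$. The first two bounds give the first claim. By Lemma~\ref{lem:env}, the last two give $\|\nabla_yJ\|\le3\tau/\kappa$ and $\|\nabla_xJ-\nabla\varphi(w)\|\le5\tau$, which prove the second.
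\end{proof}

\begin{lemma}[\textbf{Descent relation}]\label{lem:phase}
Consider a phase that starts from any state and has largest query error $E=e\delta$. Call it \emph{good} if $e\le1$ and it proposes a point. A good phase leaves $V$ unchanged and proposes $\bar w$ with $\|\nabla\varphi(\bar w)\|\le3\tau$. Every other phase satisfies
\begin{equation}\label{eq:desc}
V^+-V\le U(2e^2-1/32).
\end{equation}
\end{lemma}
\begin{proof}
From \eqref{eq:par},
\[
\bar E=\eta_*(1+e)/32,\quad\eta_*^2/\nu\le U/8192,\quad\eta_0\ge128\eta_*,\quad2U\le\eta_0^2/\nu\le8U,\quad NS=U/\tau.
\]

\emph{Case 1: the phase ends in the primal step.} If $d>2E/L_f$, then $S<\|\tilde x-x\|\le2d$. By \eqref{eq:clip}, $d^+\le d-S/8$, so $(d^+)^2\le d^2-S^2/16$. If $d\le2E/L_f$, then $S\le4E/L_f$ and $(d^+)^2\le4E^2/L_f^2\le5E^2/L_f^2-S^2/16$. In both cases $V^+-V\le-U/32+5E^2/L_f\le U(e^2-1/32)$.

In the remaining cases $\|\tilde x-x\|\le S$ at the first query. Then \eqref{eq:contr} gives $d\le2S+E/L_f$, so \eqref{eq:track} holds in steps 2 and 3.

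\emph{Case 2: the phase ends in the dual step.} By Lemmas~\ref{lem:track} and~\ref{lem:asc}(ii),
\[
V^+-V\le-\frac{32\eta_0^2}\nu+\frac{257\bar E\eta_0}\nu+\frac{\bar E^2}{L_f}\le-64U+(1+e)U+(1+e^2)U.
\]
Since $e\le1+e^2$, this implies \eqref{eq:desc}.

In step 3, each estimate handed to Epoch follows a successful Ascend$(\eta_*)$. By Lemmas~\ref{lem:env}(iii), \ref{lem:track} and~\ref{lem:asc}(i), its error is at most
\begin{equation}\label{eq:outer}
\bar E+2\sqrt\kappa(2\eta_*+\bar E)\le\tau(5+e)/128.
\end{equation}

\emph{Case 3: the label is descent.} Lemma~\ref{lem:epoch} and \eqref{eq:outer} show that $128\varphi$ changes by at most $(e-11)U$. The last move of $w$ has length at most $S$, so it raises $\sqrt G$ by at most $\sqrt U$. Hence the final state has
\[
G+L_fd^2\le\frac{(2\eta_*+\bar E)^2}\nu+2U+\frac{\bar E^2}{L_f}\le2U+\frac{(3+e)^2U}{4096}\le(3+e^2)U.
\]
These terms were nonnegative initially, so $V^+-V\le(2e^2-7)U$.

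\emph{Case 4: the state is restored.} Here $V^+=V$, so \eqref{eq:desc} holds if $e>1$. Suppose $e\le1$. The successful dual step leaves $G\le3\eta_0^2/\nu$. By Lemma~\ref{lem:asc}(iii), the first sequence of Ascend calls succeeds and leaves $G\le3\eta_*^2/\nu$. The next move of $w$ gives $\sqrt G\le\sqrt{3/\nu}\,\eta_*+\sqrt U$, so $G\le12\eta_0^2/\nu$. By induction, no call fails. The label is therefore flat and the phase is good. Lemma~\ref{lem:epoch} and \eqref{eq:outer} give $\|\nabla\varphi(\bar w)\|\le3\tau$.
\end{proof}

\section{Proof of Theorem \ref{thm:up}}\label{app:up}
Call one pass through the loop of Algorithm~\ref{alg:main} an \emph{attempt}. Steps 1--3 below hold for every realization of the errors.

\emph{Step 1: block parameters.}
In one phase, $w$ travels at most $NS=U/\tau$. By Lemma~\ref{lem:asc} and a geometric sum, $y$ travels at most
\[
(514+1028N)\eta_0/\nu\le6168\sqrt\kappa\,U/\tau.
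\]
By Lemma~\ref{lem:track}, $x$ travels at most $8(4+6168)\sqrt\kappa\,U/\tau$. Restoring the state at most doubles the length. A phase thus contributes at most $\Lambda_1$ to the query polygon, as required.

Each Move takes $\cO(\log2\kappa N)$ steps, because $aL_f/\delta=\cO(\kappa N)$. There are $\cO(\log2N)$ tolerances between $\eta_0$ and $\eta_*$, and $n_\eta\ge n_{\eta_0}$ for all of them. A phase therefore has at most
\[
q_1=\cO\big(N\kappa\,n_{\eta_0}^{-1}\log^2(2\kappa N)\big)
\]
queries, and we take $\bar q=pq_1$.

When phases are run, $U\le\Delta/2$, so $T=\cO(\Delta/U)$. Hence $T\Lambda_1=\cO(\sqrt\kappa\Delta/\tau)$ and $\|\bar w-x_0\|\le TU/\tau=\cO(\Delta/\tau)$. Every attempt has $\eps/40\le\tau\le\Gamma$. Each Refine thus has $\tO(1)$ blocks, with first tolerance $\cO(\Gamma+L_f\Delta/\eps)$. By Lemma~\ref{lem:ref}, we may take $Z=\cO(\kappa\Gamma/L_f+\kappa\Delta/\eps)$. Consequently $r_{\rm mix}=\tO(1/\sqrt{1-\lambda})$ in every block.

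\emph{Step 2: communication.}
Put $\chi=(\kappa^{3/2}L_h\tau/L_f^2)^{1/4}$. From \eqref{eq:n} and \eqref{eq:par},
\[
\kappa/n_{\eta_0}=\cO\big(\sqrt\kappa(1+\chi N^{1/4})\big),\qquad1/N=\cO\big(\chi+\tau/\sqrt{L_f\Delta}\big),\qquad N^2\le1+\chi^{-2}.
\]
Since $T=\cO(L_f\Delta/(N^2\tau^2))$, we obtain
\[
Tq_1=\tO\Big(\frac{\sqrt\kappa L_f\Delta}{\tau^2}\Big(\frac1N+\chi\Big)\Big)=\tO(R_\eps).
\]
The Refine calls and the final test add $\tO(\kappa)$ queries. There are $\tO(1)$ attempts. A query takes $2r_{\rm mix}$ rounds, and flooding the index takes at most $r_{\rm mix}$. This proves the bound on $CC$.

\emph{Step 3: oracle calls.}
The phases form at most $2T/p$ blocks, with $\bar\delta^{-2}=\cO(\kappa/\tau^2)$. By Lemma~\ref{lem:query} and the choice of $p$, they use at most $2KTq_1$ calls plus
\[
\cO\Big(\frac\kappa{\tau^2}\big(\sigma^2+T\Lambda_1\sigma\vs+T\Lambda_1^2\vs^2\big)\Big)=\cO\Big(\frac{\kappa\sigma^2}{\tau^2}+\frac{\kappa^{3/2}\Delta\sigma\vs}{\tau^3}+\frac{\kappa^2\Delta\vs^2(1+\chi^{-2})}{L_f\tau^2}\Big).
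\]
Each term is a negative power of $\tau$. The sum over attempts is therefore geometric and introduces no logarithm. By Lemmas~\ref{lem:query} and~\ref{lem:ref}, all Refine calls and tests cost $\tO(\kappa^2\sigma^2/\eps^2+\vs^2/\nu^2+K\kappa)$. Adding these costs proves the bound on $OC$.

\emph{Step 4: one attempt.}
Condition on the history before an attempt. If $\tau^2>L_f\Delta$, smoothness and $\varphi(x_0)-\inf\varphi\le\Delta$ give $\|\nabla\varphi(\bar w)\|\le2\sqrt{L_f\Delta}\le3\tau$.

Otherwise, with probability at least $31/32$, the first Refine leaves $V\le128\Delta+4\tau^2/L_f\le132\Delta$. Condition on such an outcome. Let $e_t\delta$ be the largest error in phase $t$, so $\E e_t^2\le2^{-10}$ by Lemma~\ref{lem:query}. Summing Lemma~\ref{lem:phase} and using $V\ge0$ gives
\[
\#\{t:\text{phase }t\text{ is not good}\}\le\frac{32\cdot132\,\Delta}U+64\sum_{t=1}^Te_t^2.
\]
The expectation of the right side is at most $T/16+T/16$. Hence $\|\nabla\varphi(\bar w)\|\le3\tau$ with probability at least $7/8$.

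In that case the second Refine gives $\cC(\nabla J(z))\le17\tau$, except with probability $1/32$. In the final test, $|\cC(g)-\cC(\nabla J(z))|\le4\kappa E$ and $\E(4\kappa E)^2\le\tau^2/16$. The test error thus exceeds $\tau$ with probability at most $1/16$. Altogether, the attempt fails to return with probability at most $\frac1{32}+\frac18+\frac1{32}+\frac1{16}=\frac14$.

\emph{Step 5: the output.}
By \eqref{eq:cert}, any point that passes the test satisfies $\cM(z)\le18\tau+4\kappa E$. The right side has conditional mean at most $19\tau$. Attempt $j$ is reached with probability at most $4^{-j}$, and the last line of Algorithm~\ref{alg:main} is reached with probability at most $\eps/(20\Gamma)$. Therefore
\[
\E\cM(z)\le\sum_{j\ge0}4^{-j}\cdot19\cdot\frac{2^j\eps}{40}+\frac\eps{20}=\eps.\tag*{$\square$}
\]

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
Symbols introduced here are local to this appendix.

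\emph{Step 1: a quadratic link.}
For $m\ge2$, let $B_m$ be the Laplacian of the $m$-node path plus $m^{-2}I$. We claim that every entry of $B_m^{-1}$ lies in $[m/2,3m/2]$.

Let $u$ be its $j$th column. Then $u\ge0$, because $B_m$ is strictly diagonally dominant with nonpositive off-diagonal entries. Adding all equations of $B_mu=e_j$ gives $\sum_lu_l=m^2$. Adding the first $i$ gives $u_i-u_{i+1}=\mathbf1\{j\le i\}-m^{-2}\sum_{l\le i}u_l\in[-1,1]$. Each entry is thus within $(m-1)/2$ of the mean $m$, proving the claim.

Put $\omega^2=1/(B_m^{-1})_{1m}\le1$ and $\beta=\omega^2(B_m^{-1})_{11}\le3$. For scalars $u,u'$ and $y\in\R^m$, define
\[
q(u,u';y)=\omega(uy_1-u'y_m)-\tfrac12y^\top B_my-\tfrac12(\beta-1)(u^2+u'^2).
\]
Since $(B_m^{-1})_{11}=(B_m^{-1})_{mm}$, we have $\max_yq=\frac12(u-u')^2$.

\emph{Step 2: the unscaled cost.}
Let $\theta=1/100$. Fix a smooth nondecreasing function $h$ that equals $0$ on $(-\infty,\theta]$ and $1$ on $[2\theta,\infty)$. Let $\psi(t)=2+\arctan t$. For $n$ divisible by $3$, let $b,a\in\R^n$ be the unit-norm indicator vectors of the first and last thirds, respectively.

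For $i=1,\dots,T$, the primal variables are $x_i\in\R^n$. The dual variables are $y_{i,j}\in\R^m$ for $1\le j<n$, and scalars $\hat s_i,\hat t_i$. With $s_i=\hat s_i/m$, $t_i=\hat t_i/m$ and $s_0=1$, set
\[
\bar J=\sum_{i=1}^T\Big[\sum_{j<n}q(x_{i,j},x_{i,j+1};y_{i,j})+\frac{\|x_i\|^2}{2n^2}-(s_i-a^\top x_i)^2-(t_i-b^\top x_i)^2-\frac{h(s_{i-1})\psi(t_i)}{n^2}\Big].
\]
For $n$ above an absolute integer $n_0$, $\bar J$ is $m^{-2}$-strongly concave in the dual variables. Its value function satisfies $\bar P\ge-4T/n^2$ and $\bar P(0)\le0$, while $\bar J(0)=-2/n^2$. The initial gap is thus at most $6T/n^2$.

\emph{Step 3: stationary points use the last block.}
At the dual maximizer, let $f_i=h(s_{i-1})\psi'(t_i)$ and $f_i'=h'(s_i)\psi(t_{i+1})$, with $f_T'=0$. These numbers are nonnegative and bounded by an absolute constant. The optimality conditions give
\[
s_i=a^\top x_i-\frac{f_i'}{2n^2},\qquad t_i=b^\top x_i-\frac{f_i}{2n^2},\qquad\nabla_{x_i}\bar P=B_nx_i-\frac{f_i'a+f_ib}{n^2}.
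\]
Enlarge $n_0$ so that the first two corrections are at most $\theta$.

Suppose $\|\nabla\bar P(x)\|\le\theta/n^2$, and write $F_i=f_i+f_i'$. By Step 1, $u^\top B_n^{-1}u'\in[n^2/6,n^2/2]$ for $u,u'\in\{a,b\}$. Also $\|B_n^{-1}\|\le n^2$. Hence
\[
a^\top x_i\ge F_i/6-\theta,\qquad s_i\ge F_i/6-2\theta,\qquad|t_i|\le F_i/2+2\theta.
\]
If $h(s_{i-1})=1$, then $F_i\ge1/2$. Otherwise we would have $|t_i|\le1$, and so $f_i=1/(1+t_i^2)\ge1/2$, a contradiction. It follows that $s_i\ge1/12-2\theta\ge2\theta$, so $h(s_i)=1$. Induction from $s_0=1$ gives $a^\top x_T>0$. We have shown that
\begin{equation}\label{eq:large}
x_T=0\quad\Longrightarrow\quad\|\nabla\bar P(x)\|>\theta/n^2.
\end{equation}

\emph{Step 4: splitting across the network.}
Order the chain coordinates of block $i$ as $x_{i,1},y_{i,1},x_{i,2},\dots,x_{i,n}$, and group them into layers. The first layer contains $\hat t_i$ and the chain up to $x_{i,n/3}$. The last contains $\hat s_i$ and the chain from $x_{i,2n/3+1}$ onward. Each scalar coordinate in between is its own layer. Every block has at least $nm/3$ layers. Number all layers consecutively.

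Expand $q$ and $\|x_i\|^2$ into monomials, leaving the other terms intact. Every term involves one layer or two consecutive layers. Its gradient vanishes when its variables do, except for the term $h(s_0)\psi(t_1)$ in layer $1$. Write $\bar J=\bar J_{\rm odd}+\bar J_{\rm even}$ according to the parity of each term's lowest layer.

Give $3\bar J_{\rm odd}$ to the first third of the agents, $3\bar J_{\rm even}$ to the last third, and $0$ to the rest. The monomials contribute boundedly many bounded entries to each Hessian row. The squares have bounded Hessians and act on disjoint variables, and the product terms act on disjoint pairs. For an absolute $C_0\ge1$, each local cost $\bar J_k$ is therefore $C_0$-smooth with a $C_0/(n^2m^3)$-Lipschitz Hessian.

Let $W_l$ be the span of the first $l\ge1$ layers. The gradient of the part with the parity of $l$ maps $W_l$ into $W_{l+1}$. The gradient of the other part maps $W_l$ into itself. Differentiating along $W_l$ gives the same inclusions for HVPs.

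Thus only the group with the parity of $l$ can raise its highest known layer from $l$ to $l+1$ by oracle calls. For $l\ge2$, that group must first receive layer $l$ from the other group, which takes at least $K/3$ rounds. If $T\ge2$, reaching block $T$ therefore takes $\Omega(TnmK)$ rounds.

Let $A$ be the identity minus one quarter of the path Laplacian. It satisfies Assumption~\ref{as:mix}, and $1-\lambda=\sin^2(\pi/(2K))\ge K^{-2}$.

\emph{Step 5: scaling.}
Set $\alpha=L_f/C_0$, $\kappa_0=4C_0$, and
\[
m=\Big\lfloor\sqrt{\frac\kappa{C_0}}\Big\rfloor,\quad n=3n_0\Big\lceil\Big(\frac{L_f^2}{L_h\eps m^3}\Big)^{1/4}\Big\rceil,\quad D=\frac{\eps n^2}{\alpha\theta},\quad T=\Big\lfloor\frac{\alpha\theta^2\Delta}{6\eps^2n^2}\Big\rfloor.
\]
Define $J_k(z)=\alpha D^2\bar J_k(z/D)$. These costs are $L_f$-smooth, with Hessian Lipschitz constant at most $L_f/(Dn^2m^3)\le L_h$. Their mean is strongly concave in $y$ with modulus $\alpha/m^2\ge\nu$, so Assumption~\ref{as:pl} holds. The initial gap is at most $6T\alpha D^2/n^2\le\Delta$. By \eqref{eq:large}, $x_T=0$ implies $\|\nabla P(x)\|>\alpha D\theta/n^2=\eps$.

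The first condition on $\eps$ gives $n=\Theta\big((L_f^2/(\kappa^{3/2}L_h\eps))^{1/4}\big)$. For small $c$, the second gives $T\ge2$. The number of rounds needed is then
\[
\Omega(TnmK)=\Omega\Big(\frac{L_f\Delta\sqrt\kappa}{\eps^2n\sqrt{1-\lambda}}\Big)=\Omega\Big(\frac{\kappa^{7/8}\Delta L_f^{1/2}L_h^{1/4}}{\eps^{7/4}\sqrt{1-\lambda}}\Big).\tag*{$\square$}
\]

\begin{thebibliography}{99}
\bibitem{dima} H. Cai, S. A. Alghunaim, and A. H. Sayed, ``Communication-efficient decentralized stochastic minimax optimization,'' arXiv:2507.21901.
\bibitem{dream} L. Chen, H. Ye, and L. Luo, ``An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization,'' AISTATS, 2024.
\bibitem{fess} W. Shen, M. Huang, J. Zhang, and C. Shen, ``Stochastic smoothed gradient descent ascent for federated minimax optimization,'' AISTATS, 2024.
\bibitem{zhang20} J. Zhang, P. Xiao, R. Sun, and Z.-Q. Luo, ``A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems,'' NeurIPS, 2020.
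\bibitem{yang22} J. Yang, A. Orvieto, A. Lucchi, and N. He, ``Faster single-loop algorithms for minimax optimization without strong concavity,'' AISTATS, 2022.
\bibitem{panli} S. Pan and J. Li, ``Lower bounds for nonconvex-P\L{} minimax optimization,'' arXiv:2608.26799.
\bibitem{wang} N. Wang, J. Zhang, and S. Zhang, ``Efficient first order method for saddle point problems with higher order smoothness,'' arXiv:2304.12453.
\bibitem{luo22} L. Luo, Y. Li, and C. Chen, ``Finding second-order stationary points in nonconvex-strongly-concave minimax optimization,'' NeurIPS, 2022.
\bibitem{fullhess} F. Zhang et al., ``Matching full-Hessian oracle complexity for nonconvex--strongly-concave minimax optimization,'' arXiv:2610.16771.
\bibitem{envelope} Q. Zhou, L. Chen, L. Luo, and C. Liu, ``Envelope cubic regularized Newton method for nonconvex-strongly-concave minimax optimization,'' arXiv:2610.20345.
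\bibitem{xian} W. Xian, F. Huang, Y. Zhang, and H. Huang, ``A faster decentralized algorithm for nonconvex minimax problems,'' NeurIPS, 2021.
\bibitem{dgda} X. Zhang, G. Mancino-Ball, N. S. Aybat, and Y. Xu, ``Jointly improving the sample and communication complexities in decentralized stochastic minimax optimization,'' AAAI, 2024.
\bibitem{zhanggao} X. Zhang and H. Gao, ``On the convergence of stochastic smoothed multi-level compositional gradient descent ascent,'' NeurIPS, 2025.
\bibitem{spde} H. Zhang, M. Zhang, and Z. Xu, ``Single-loop stochastic projected damped extragradient methods for stochastic nonconvex--(strongly) concave minimax optimization,'' arXiv preprint, 2026.
\bibitem{zwy} S. Zhang, Q. Wu, and J. Yang, ``Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization,'' arXiv:2609.35206.
\bibitem{agarwal} N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, and T. Ma, ``Finding approximate local minima faster than gradient descent,'' STOC, 2017.
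\bibitem{carmon18} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Accelerated methods for nonconvex optimization,'' SIAM J. Optim., 2018.
\bibitem{lilin} H. Li and Z. Lin, ``Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity,'' arXiv:2201.11411.
\bibitem{marumo} N. Marumo and A. Takeda, ``Universal heavy-ball method for nonconvex optimization under H\"older continuous Hessians,'' arXiv:2303.01073.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' NeurIPS, 2018.
\bibitem{hapg} Z. Shen, A. Ribeiro, H. Hassani, H. Qian, and C. Mi, ``Hessian aided policy gradient,'' ICML, 2019.
\bibitem{arjevani20} Y. Arjevani et al., ``Second-order information in non-convex stochastic optimization: Power and limitations,'' COLT, 2020.
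\bibitem{carmon20} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' Math. Program., 2020.
\bibitem{zhou} D. Zhou, ``Sharp first-order lower bounds for higher-order smooth nonconvex optimization,'' arXiv:2606.05438.
\bibitem{li21} H. Li, Y. Tian, J. Zhang, and A. Jadbabaie, ``Complexity lower bounds for nonconvex-strongly-concave min-max optimization,'' NeurIPS, 2021.
\bibitem{arjshamir} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' NeurIPS, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' ICML, 2017.
\bibitem{nouiehed} M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn, ``Solving a class of non-convex min-max games using iterative first order methods,'' NeurIPS, 2019.
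\bibitem{karimi} H. Karimi, J. Nutini, and M. Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition,'' ECML PKDD, 2016.
\bibitem{ye} H. Ye, L. Luo, Z. Zhou, and T. Zhang, ``Multi-consensus decentralized accelerated gradient descent,'' J. Mach. Learn. Res., 2023.
\end{thebibliography}
\end{document}
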